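# How robust can the τ-divergence Kalman filters be? A sharp comparison with the optimal H∞ predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much robustness can be gained by enlarging the tolerance range of the τ-divergence robust Kalman filters. Robustness is measured by the worst-case energy gain from the noise to the prediction error. For every reachable and observable model with uncorrelated process and measurement noises, the family has steady states whose gain is at most $\kappa_\tau+\eta$ times the optimal $H_\infty$ value, for any $\eta>0$. Here $\kappa_\tau=1/(1-\tau^{1/(1-\tau)})$ and $\kappa_1=\mathrm e/(\mathrm e-1)$. This constant is sharp: on a model with four states, no steady state achieves a ratio below $\kappa_\tau-\eta$, whatever the tolerance. For $\tau>0$, a larger model gives the same lower bound for every deterministic time-varying tolerance and every diagonal initial covariance, whether or not the filter converges. Within the tolerance range given by the contraction analysis, the best steady-state ratio can be $(2n-3)^2-\eta$ or more, where $n$ is the state dimension.

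## 1. Introduction

The robust Kalman filters of [6, 14] solve a minimax problem at each step. The adversary chooses a model in a ball of radius $c$, the tolerance, defined by a divergence with parameter $\tau\in[0,1]$. Fixing the Lagrange multiplier $\theta$ instead of $c$ gives the τ-risk sensitive filters. For $\tau=0$ this is the classical risk sensitive filter [9], which is also the central $H_\infty$ filter [5, 8].

Building on [7, 15], Zorzi [12] proposed a range $0<c\le c_{MAX}$ for the convergence of these filters; see [10] for degenerate models. Two further points are made in [12]. First, an example suggests that this range, although not tight, already contains filters far from the Kalman filter. Second, among the risk sensitive filters the one with $\tau=1$ is recommended, because its recursion never breaks down.

We ask what any extension of this range could deliver. We use the criterion that the case $\tau=0$ optimizes, namely the worst-case energy gain $J$ from the noise to the state prediction error. Let $J_*$ be its optimal value over stabilizing constant gains. The answer is the constant

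$$\kappa_\tau=\frac{1}{1-\tau^{1/(1-\tau)}}\quad(0\le\tau<1),\qquad \kappa_1=\frac{\mathrm e}{\mathrm e-1}.$$

For instance $\kappa_0=1$, $\kappa_{1/2}=4/3$ and $\kappa_1\approx1.582$. For reachable and observable models with uncorrelated noises, and any $\eta>0$, we prove the following.

- Every model has a steady state with $J\le(\kappa_\tau+\eta)J_*$. The τ-risk sensitive filter with a suitable $\theta$ and a small initial covariance obeys the same bound (Theorem 3.1).
- For each $n\ge4$ there is a single-output model on which every steady state, for every $c$ or $\theta$, has $J\ge(\kappa_\tau-\eta)J_*$ (Theorem 4.1).
- For each $n\ge2$ there is a model on which every steady state with $c\le c_{MAX}$ has $J\ge((2n-3)^2-\eta)J_*$ (Proposition 5.1).
- For $\tau>0$ there is a model on which every deterministic sequence of tolerances, with any diagonal initial covariance, gives $J\ge(\kappa_\tau-\eta)J_*$ (Theorem 6.1).

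Thus, over the models, the guarantee can be improved from an unbounded factor to $\kappa_\tau$, and no convergence theorem can take it further. In particular, the factor $\mathrm e/(\mathrm e-1)$ is the exact worst-case price of choosing $\tau=1$. We neither prove nor use convergence of the robust filters.

The closest results we know concern other estimators. The $H_\infty$ norm of the Kalman filter is bounded in [2, 4] for the estimation of the noise-free output. Riccati inequalities that guarantee an $H_\infty$ bound are classical [1, 5], and our upper bound is a short application of them. In [13], static τ-risk sensitive estimation is related to minimum entropy problems. We are not aware of an earlier comparison between the filters with $\tau>0$ and the optimal $H_\infty$ level. The main contribution lies in the lower bounds. They borrow the widely separated poles used to test model reduction bounds [3], and a recursion of Schur–Nevanlinna type.

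Section 2 introduces the filters and the energy gain, and Section 3 proves the upper bound. Section 4 treats arbitrary steady states, Section 5 the range $c\le c_{MAX}$, and Section 6 time-varying tolerances. Section 7 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_K^2=x^TKx$. The eigenvalues of $P\ge0$ are $\sigma_1(P)\ge\dots\ge\sigma_n(P)$, and scalar functions act on $P$ through its eigenvalues. The vectors $e_i$ form the canonical basis, and $\mathbf 1$ is a vector of ones.

## 2. Energy gain of the robust Kalman filters

A *model* is a system

$$x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,\qquad x_k\in\mathbb R^n,$$

with $(A,B)$ reachable, $(A,C)$ observable, $DD^T>0$ and $BD^T=0$. For $V>0$ let

$$r(V)=A\big(V^{-1}+C^T(DD^T)^{-1}C\big)^{-1}A^T+BB^T,\qquad G(V)=AVC^T(CVC^T+DD^T)^{-1}.$$

The mapping $r$ is nondecreasing, and $r(V)>0$. For every matrix $G$,

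$$r(V)\le(A-GC)V(A-GC)^T+(B-GD)(B-GD)^T,\tag{2.1}$$

with equality for $G=G(V)$. For $s\ge0$ define

$$\psi(s)=1-\max\{1-(1-\tau)s,\,0\}^{\frac1{1-\tau}}\quad(\tau<1),\qquad \psi(s)=1-\mathrm e^{-s}\quad(\tau=1).$$

Put $f_\theta(p)=\psi(\theta p)/p$ and $f_\theta(0)=\theta$. Note that $\kappa_\tau=1/\psi(1)$.

Up to a shift in the index of $\theta_k$ and $\Phi_k$, the filters of [12, 14] are

$$
\begin{aligned}
\hat x_{k+1}&=A\hat x_k+G_k(y_k-C\hat x_k),& G_k&=G(V_k),& P_{k+1}&=r(V_k),\\
V_k^{-1}&=P_k^{-1}-\Phi_k,&\Phi_k&=f_{\theta_k}(P_k),& k&\ge1,
\end{aligned}\tag{2.2}
$$

started from $V_0>0$. A *schedule* is any deterministic sequence $\theta_k\ge0$ with $(1-\tau)\theta_k\|P_k\|<1$. The τ-risk sensitive filter keeps $\theta_k$ constant. The robust filter determines $\theta_k$ from $\gamma_\tau(P_k,\theta_k)=c$, where

$$\gamma_\tau(P,\theta)=\sum_{i=1}^n\int_0^{\theta\sigma_i(P)}\frac{s\,\psi'(s)}{(1-\psi(s))^2}\,ds .$$

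A time-varying tolerance also defines a schedule.

The function $\psi$ is concave and nondecreasing, and $1-\mathrm e^{-s}\le\psi(s)\le\min\{s,1\}$. Hence

$$0\le\Phi_k\le\theta_kI,\qquad V_k\ge P_k\exp(\theta_kP_k).\tag{2.3}$$

Moreover, $f_\theta(p)$ is jointly continuous, nondecreasing in $\theta$ and nonincreasing in $p$. The function $x\mapsto f_\theta(1/x)=x\psi(\theta/x)$ is concave.

A *steady state* is a constant solution $(\theta,P,V,\Phi,G)$ of (2.2) with $\theta>0$ and $P,V>0$. It is a fixed point both of the τ-risk sensitive filter and of the robust filter with $c=\gamma_\tau(P,\theta)$. If either filter converges, with $c>0$ or $\theta>0$, then its limit is a steady state.

The error $\tilde x_k=x_k-\hat x_k$ obeys $\tilde x_{k+1}=F_k\tilde x_k+E_kv_k$, where $F_k=A-G_kC$ and $E_k=B-G_kD$. The *energy gain* is

$$J=\sup_{0\ne v\in\ell_2}\frac{\sum_k\|\tilde x_k\|^2}{\sum_k\|v_k\|^2},\qquad \tilde x_0=0 .$$

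For a constant stabilizing gain, $J=\|(zI-F)^{-1}E\|_\infty^2$. We denote by $J_*$ the infimum of $J$ over such gains. An impulse at time $k$ shows that $J\ge\|E_k\|^2$. Hence $J_*>0$, and $\|G_k\|^2\le J$ when $DD^T=I$.

The next lemma is standard. Part (a) does not require reachability.

**Lemma 2.1.** *Let $\beta>0$.*

*(a) If $Y_k>0$ and $r(Y_k^{-1})\le(Y_{k+1}+\beta I)^{-1}$ for all $k\ge0$, then the gains $G(Y_k^{-1})$ give $J\le1/\beta$. If $Y_k$ is constant, the gain is stabilizing.*

*(b) If $\beta J_*<1$, there is $Y>0$ with $r(Y^{-1})\le(Y+\beta I)^{-1}$.*

*Proof.* The inequality $FY^{-1}F^T+EE^T\le(Y'+\beta I)^{-1}$ says that $(Y'+\beta I)^{1/2}[\,FY^{-1/2}\ \ E\,]$ has norm at most one. Equivalently,

$$\|Fx+Ev\|_{Y'}^2+\beta\|Fx+Ev\|^2\le\|x\|_Y^2+\|v\|^2\quad\text{for all }x,v.\tag{2.4}$$

For (a), use the equality case of (2.1) and sum (2.4) over time. Taking $v=0$ gives stability.

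For (b), choose a stabilizing gain with $\beta\|(zI-F)^{-1}E\|_\infty^2<1$. Under this condition the bounded real lemma [11, Ch. 21] provides $Y=Y'>0$ satisfying (2.4). Then apply (2.1). ∎

With $Y=V^{-1}$ and $\beta=\sigma_n(\Phi)$, part (a) shows that the gain of every steady state is stabilizing.

## 3. A guaranteed energy gain

**Theorem 3.1.** *Consider any model, $\tau\in[0,1]$ and $0<\theta<1/J_*$. For every sufficiently small $V_0>0$, the τ-risk sensitive filter is well defined at all times and has $J\le\kappa_\tau/\theta$. Moreover, there is a steady state with this $\theta$ and with $J\le\kappa_\tau/\theta$.*

*Proof.* Take $Y$ from Lemma 2.1(b) with $\beta=\theta$, and let $\Pi=(Y+\theta I)^{-1}$. Suppose that $0<P\le\Pi$. Then $\theta\|P\|<1$, so

$$\frac{\theta}{\kappa_\tau}I=f_\theta(1/\theta)I\le\Phi\le\theta I .$$

Hence $V^{-1}\ge\Pi^{-1}-\theta I=Y$, and $r(V)\le\Pi$. If $V_0\le Y^{-1}$, these bounds hold for all $k\ge1$. Lemma 2.1(a), with $Y_k=V_k^{-1}$ and $\beta=\theta/\kappa_\tau$, gives the first claim.

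Let $\bar P>0$ be the fixed point of $r$, which attracts all its iterates. Since $r(\Pi)\le r(Y^{-1})\le\Pi$, we have $\bar P\le\Pi$. If $P\ge\bar P$, then $r(V)\ge r(P)\ge\bar P$. So the continuous mapping $P\mapsto r(V)$ preserves the compact convex set $\{\bar P\le P\le\Pi\}$. Brouwer's theorem gives a steady state, and the same bound applies to it. ∎

The factor $\kappa_\tau$ appears because the weight $\Phi$ is close to $\theta$ in directions of small variance, but only $\theta/\kappa_\tau$ in directions of variance $1/\theta$. One might hope to compensate by raising $\theta$ above $1/J_*$, which for $\tau=1$ is always possible. The next section rules this out.

## 4. A lower bound for all the steady states

Our model has two parts. An unstable part makes the filter lose the whole factor $\kappa_\tau$ when $\theta\le1$. A slow, weakly observed mode makes the gain large when $\theta>1$.

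We first study the unstable part without process noise. Let $\Lambda=\operatorname{diag}(\zeta_1,\dots,\zeta_d)$ have distinct entries in $(0,1)$, let $M=[\,m_1\ \dots\ m_d\,]$ be invertible, and put

$$A_0=M\Lambda^{-1}M^{-1},\qquad C_0=\mathbf 1^T\Lambda^{-1}M^{-1}.\tag{4.1}$$

This pair is observable. For a given weight $\Phi$, the Riccati equation in information form is linear:

$$A_0^TXA_0=X-\Phi+C_0^TC_0 .\tag{4.2}$$

Its unique solution is $X(\Phi)=\sum_{k\ge1}(A_0^{-k})^T(C_0^TC_0-\Phi)A_0^{-k}$, which is nonincreasing in $\Phi$. Let $Y(\Phi)=X(\Phi)-\Phi$ and $g_{ij}=m_i^T\Phi m_j$. The matrices $\hat X=M^TX(\Phi)M$ and $\hat Y=M^TY(\Phi)M$ have entries

$$\hat X_{ij}=\frac{1-\zeta_i\zeta_jg_{ij}}{1-\zeta_i\zeta_j},\qquad \hat Y_{ij}=\frac{1-g_{ij}}{1-\zeta_i\zeta_j}.$$

If $Y(\Phi)>0$, the corresponding gain and error matrix are

$$G_0=X(\Phi)^{-1}A_0^{-T}C_0^T=M\hat X^{-1}\mathbf 1,\qquad F_0=A_0-G_0C_0=M\hat X^{-1}\Lambda\hat YM^{-1}.$$

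The response at frequency zero is $t(\Phi):=(I-F_0)^{-1}G_0=Mh$, where $(\hat X-\Lambda\hat Y)h=\mathbf 1$. In components, this system is

$$\sum_{j=1}^d\big[w_{ij}(1-g_{ij})+g_{ij}\big]h_j=1,\qquad i=1,\dots,d,\tag{4.3}$$

with $w_{ij}=(1-\zeta_i)/(1-\zeta_i\zeta_j)$. For widely separated poles, the weights $w_{ij}$ approach

$$w^\circ_{11}=1,\qquad w^\circ_{ii}=\tfrac12\ \ (i\ge2),\qquad w^\circ_{ij}=1\ \ (j>i),\qquad w^\circ_{ij}=0\ \ (j<i).$$

**Lemma 4.1.** *Let $\Phi\ge0$ and $g_{ii}<1$ for all $i$; here $M$ may be singular. With the weights $w^\circ$, system (4.3) is nonsingular. Its solution satisfies $Mh=t_d$, where $t_1=m_1$ and*

$$t_i=\frac{2\beta_1m_i-\beta_2t_{i-1}}{2\beta_1-\beta_2},\qquad \beta_1=1-m_i^T\Phi t_{i-1},\quad\beta_2=1-g_{ii}.\tag{4.4}$$

*The denominators are positive.*

*Proof.* Consider (4.3) with right-hand side $0$ or $1$. Let $s_i=\sum_{j\le i}h_j$ and $\pi_i=\sum_{j\le i}h_jm_j$. The first equation says that $s_d$ equals the right-hand side. Subtracting it from the $i$-th equation gives

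$$h_i=-2\,\frac{s_{i-1}-m_i^T\Phi\pi_{i-1}}{1-g_{ii}},\qquad i\ge2 .$$

It follows that $s_i^2-\|\pi_i\|_\Phi^2$ does not depend on $i$, so it equals $h_1^2(1-g_{11})$.

If $s_d=0$, this forces $h_1=0$ and then $h=0$. Thus the system is nonsingular. If $s_d=1$, then $h_1\ne0$ and all $s_i\ne0$. The vectors $t_i=\pi_i/s_i$ obey (4.4) and satisfy $\|t_i\|_\Phi<1$. Finally, $2\beta_1-\beta_2=1-\|t_{i-1}\|_\Phi^2+\|m_i-t_{i-1}\|_\Phi^2>0$. ∎

Fix $b\in(0,1)$ and a $d\times d$ matrix $M_0$ whose first column is $e_1$ and whose columns have norm at most one. Let $t_d(\Phi)$ be given by (4.4) for $M_0$. In (4.1) choose

$$M=M_0+\delta I,\qquad \zeta_1=\delta,\qquad \zeta_i=1-\delta^i\quad(i\ge2).$$

The matrix $M$ is invertible for small $\delta>0$.

**Lemma 4.2.** *For small $\delta$ and all $0\le\Phi\le b^2I$, we have $Y(\Phi)>0$ and (4.3) is nonsingular. As $\delta\to0$, uniformly in such $\Phi$,*

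$$X(\Phi)^{-1}\to e_1e_1^T,\qquad t(\Phi)\to t_d(\Phi).$$

*Proof.* Let $\Delta=\operatorname{diag}\big((1-\zeta_i^2)^{1/2}\big)$, so that $\Delta\to e_1e_1^T$. For $i\ne j$ we have $\Delta_{ii}\Delta_{jj}/(1-\zeta_i\zeta_j)\to0$. So the off-diagonal entries of $\Delta\hat Y\Delta$ and $\Delta\hat X\Delta$ tend to zero. Their diagonal entries are at least $1-b^2-o(1)$, and $(\Delta\hat X\Delta)_{11}\to1$. Hence $\hat Y>0$ and

$$X(\Phi)^{-1}=M\Delta(\Delta\hat X\Delta)^{-1}\Delta M^T\to e_1e_1^T.$$

Since $w_{ij}\to w^\circ_{ij}$, the remaining claims follow from Lemma 4.1 and compactness. ∎

Now fix such a $\delta$, let $n=d+1$, and add the slow mode and the process noise:

$$A=\begin{bmatrix}A_0&0\\0&a\end{bmatrix},\quad a=1-b\epsilon,\quad B=[\,\epsilon I_n\ \ 0\,],\quad C=[\,C_0\ \ \epsilon\,],\quad D=[\,0\ \ 1\,].\tag{4.5}$$

For small $\epsilon>0$ this is a single-output model. The next lemma covers all its steady states, including those that are not block diagonal.

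**Lemma 4.3.** *For (4.5), $\limsup_{\epsilon\to0}J_*\le b^{-2}$. Moreover, consider steady states with bounded $J$ along a sequence $\epsilon\to0$. Along a subsequence, the upper left $d\times d$ block of $\Phi$ tends to a matrix $\Phi_0$ such that*

$$\Phi_0=f_{\theta_0}\big(X(\Phi_0)^{-1}\big)\ \text{ for some }\theta_0\in[0,b^2],\qquad \liminf J\ge\|t(\Phi_0)\|^2 .$$

*Proof.* Let $G_0,F_0$ correspond to the weight $b^2I$. By Lemma 2.1(a), $F_0$ is stable and $\|(zI-F_0)^{-1}G_0\|_\infty\le1/b$. Apply the gain $[\,G_0^T\ \ 0\,]^T$ to (4.5). Up to a term of norm $O(\epsilon)$, the error system is the direct sum of $-(zI-F_0)^{-1}G_0$ and $\epsilon/(z-a)$. The latter has norm $1/b$, which proves the first claim.

For a steady state put $X=P^{-1}$ and $Z=(P-\epsilon^2I)^{-1}$. Then $0<\Phi<X<Z$, and

$$A^TZA=X-\Phi+C^TC,\qquad X=Z(I+\epsilon^2Z)^{-1},\qquad ZG=A^{-T}C^T.\tag{4.6}$$

We partition all matrices as in (4.5).

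*A priori bounds.* The $(1,1)$ block of (4.6) gives $A_0^TZ_{11}A_0\le Z_{11}+C_0^TC_0$, so $Z_{11}\le X(0)$. The $(2,2)$ block and Jensen's inequality give

$$0\le\Phi_{22}\le\epsilon^2+\frac{Z_{22}}{1+\epsilon^2Z_{22}}-a^2Z_{22}\le\epsilon^2+\frac{(1-a)^2}{\epsilon^2}=\epsilon^2+b^2,\tag{4.7}$$

where the last inequality follows by maximizing over $Z_{22}$. In particular, $\Phi$ is bounded.

If $Z_{22}\ge1$, then (4.7) implies $(1+\epsilon^2Z_{22})^{-1}\ge a^2-\epsilon^2$. Thus $\|Z\|=O(1/\epsilon)$, and $0\le Z-X\le\epsilon^2Z^2\le O(\epsilon)Z$. The $(1,1)$, $(1,2)$ and $(2,2)$ blocks of $Z-X$ are therefore $O(\epsilon)$, $O(\sqrt\epsilon)$ and $O(1)$. So (4.6) yields

$$A_0^TZ_{11}A_0=Z_{11}-\Phi_{11}+C_0^TC_0+o(1),\qquad (aA_0^T-I)Z_{12}=-\Phi_{12}+o(1).\tag{4.8}$$

The gain $G$ is bounded because $J$ is. Pass to a subsequence along which $G$ and $\Phi$ converge, and $\theta$ and $Z_{22}$ have limits in $[0,\infty]$. Let $\Phi_0=\lim\Phi_{11}$ and $\theta_0=\lim\theta$. By (4.8), $Z_{11}$ and $X_{11}$ tend to $X(\Phi_0)$, while $Z_{12}$ and $X_{12}$ stay bounded.

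*The limit weight.* If $\theta_0=0$, then $\Phi\to0$ by (2.3), and the equation for $\Phi_0$ holds. Suppose that $\theta_0>0$.

If $Z_{22}$ stayed bounded, so would $X$. Then (2.3) would give $V\ge(1+\beta)P$ for a fixed $\beta>0$. From $P\ge FVF^T$, the spectral radius of $F$ would be at most $(1+\beta)^{-1/2}$. This is impossible, because $F$ converges and $Fe_n=ae_n-\epsilon G\to e_n$.

Hence $X_{22}\to\infty$, while the other blocks of $X$ are bounded. The largest eigenvalue of $X$ diverges, and its eigenvector tends to $e_n$. For every $\theta'<\theta_0$ we obtain

$$\Phi_{22}\ge(1-o(1))\,f_{\theta'}\big(1/\sigma_1(X)\big)\to\theta'.$$

By (4.7), $\theta_0\le b^2$. Thus $\Phi_0\le b^2I$ and $X(\Phi_0)>0$. It follows that $P\to\operatorname{blkdiag}(X(\Phi_0)^{-1},0)$. By continuity, $\Phi$ tends to a block diagonal matrix, and $\Phi_0=f_{\theta_0}(X(\Phi_0)^{-1})$.

*The limit gain.* In both cases $\Phi_{12}\to0$, so $Z_{12}\to0$ by (4.8). The last equation in (4.6) shows that the first block of $G$ tends to the gain $G_0$ associated with $\Phi_0$. The first block row of $F$ tends to $[\,F_0\ \ 0\,]$. For real $z>1$, the maximum principle gives $J\ge\|(zI-F)^{-1}G\|^2$. Hence $\liminf J\ge\|(zI-F_0)^{-1}G_0\|^2$, and we let $z\downarrow1$. ∎

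**Theorem 4.1.** *Let $\tau\in[0,1]$, $n\ge4$ and $\eta>0$. There is a single-output model with $n$ states such that every steady state, for every tolerance or risk sensitivity parameter, satisfies $J\ge(\kappa_\tau-\eta)J_*$.*

*Proof.* For $\tau=0$ this follows from the definition of $J_*$, so let $\tau>0$. Put $u=\kappa_\tau^{-1/2}\in(\frac12,1)$ and $\alpha=1/(1+u)$, and choose

$$M_0=[\,e_1\ \ \ e_2\ \ \ \alpha(e_1+e_2)\ \ \ 0\ \dots\ 0\,].$$

Its columns have norm at most one. By Lemma 4.2, as $\delta\to0$, every $\Phi_0$ in Lemma 4.3 is uniformly close to a matrix

$$\Phi=f_\theta(e_1e_1^T)=\operatorname{diag}(\varphi,\theta,\dots,\theta),\qquad \varphi=\psi(\theta),\quad 0\le\theta\le b^2.$$

We claim that $\|t_d(\Phi)\|\ge1/u$ for all these matrices. A zero column only changes the sign of $t_i$, so it suffices to prove $e_1^Tt_3\ge1/u$.

Let $\mu=(1-\theta)/(1+\theta)$ and $\omega=u^2-\varphi$. From (4.4), $t_2=-\mu e_1+(1+\mu)e_2$. At the next step,

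$$\beta_1=\alpha(u+\mu+\varphi\mu),\qquad \beta_2=\alpha^2(2u+\omega+1-\theta),\qquad e_1^Tt_3=\frac{2\alpha\beta_1+\mu\beta_2}{2\beta_1-\beta_2}.$$

Since $1-\alpha u=\alpha$, the claim is equivalent to $(1+u\mu)\beta_2-2\alpha\beta_1\ge0$. Using $2\mu=(1-\theta)(1+\mu)$, we find

$$\alpha^{-2}\big[(1+u\mu)\beta_2-2\alpha\beta_1\big]=\omega\big(1+(2+u)\mu\big)-\mu(1-u)(1-\theta).$$

By concavity, $\omega=\psi(1)-\psi(\theta)\ge\psi'(1)(1-\theta)$. Also $\psi'(1)\ge1-\psi(1)=1-u^2\ge1-u$. Since $0\le\mu\le1$, the expression above is nonnegative, and the claim follows.

Now choose $\delta$ so small that $\|t(\Phi_0)\|^2\ge\kappa_\tau-\eta$ for every possible $\Phi_0$. By Lemma 4.3, for small $\epsilon$ all steady states have $J\ge\kappa_\tau-2\eta$, while $J_*\le b^{-2}+\eta$. Since $b<1$ and $\eta>0$ are arbitrary, the theorem follows. ∎

Theorems 3.1 and 4.1 together give, for every $n\ge4$,

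$$\sup_{\text{models with }n\text{ states}}\ \ \inf_{\text{steady states}}\ \frac{J}{J_*}=\kappa_\tau .$$

## 5. Example: the range $c\le c_{MAX}$

We recall how this range is defined in [12]. One fixes $N\ge n$, $q>0$ and a number $\phi_N>0$ for which the form

$$\sum_{k=0}^{N-1}\Big(\|v_k\|^2+\|Cx_k\|^2_{(DD^T)^{-1}}-\phi_N\|x_k\|^2\Big)\tag{5.1}$$

is positive definite in $(x_0,v_0,\dots,v_{N-1})$. This restates the conditions of [12, Prop. 3.1]. Indeed, $\phi_N<\tilde\phi_N$ there means that the block of (5.1) in $v$ is positive definite, and $\Omega_{\phi_NI}$ is its Schur complement.

Let $\bar P_q$ be the $q$-th iterate of $r$ from $BB^T$, and let $\bar\theta$ solve $f_{\bar\theta}(\sigma_n(\bar P_q))=\phi_N$. Then $c_{MAX}=\gamma_\tau(\bar P_q,\bar\theta)$. For the risk sensitive filter with $\tau=1$, the condition in [12] is $\theta\le\bar\theta$.

Consider $M_0=e_1\ell^T$ with $\ell=[\,1\ \ {-1}\ \ 1\ \dots\,]^T\in\mathbb R^d$, and put $\varphi=e_1^T\Phi e_1$. In (4.4) we have $t_i=\ell_iT_ie_1$, where

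$$T_1=1,\qquad T_i=\frac{2+(1+\varphi)T_{i-1}}{1+\varphi+2\varphi T_{i-1}} .$$

The addition formula for $\tanh$ gives

$$\|t_d\|=\frac{\tanh\big((2d-1)\operatorname{artanh}\sqrt\varphi\big)}{\sqrt\varphi}\quad(0<\varphi<1),\qquad \|t_d\|=2d-1\quad(\varphi=0).\tag{5.2}$$

**Proposition 5.1.** *Let $\tau\in[0,1]$, $n\ge2$ and $\eta>0$. There is a single-output model with $n$ states with the following property. For every choice of $N$, $q$ and $\phi_N$, every steady state with $c\le c_{MAX}$, or with $\theta\le\bar\theta$, satisfies $J\ge((2n-3)^2-\eta)J_*$.*

*Proof.* Use (4.5) with $M_0=e_1\ell^T$. Evaluating (5.1) at $x_0=e_n$ and $v=0$ gives $\phi_N<\epsilon^2$ for every $N$.

A steady state satisfies $P\ge BB^T$ and $P\ge r(P)$, so $P\ge\bar P_q$. By the monotonicity of $\gamma_\tau$, the condition $c\le c_{MAX}$ implies $\theta\le\bar\theta$. The latter implies $\Phi\le\phi_NI<\epsilon^2I$.

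Thus $\Phi_0=0$ in Lemma 4.3. By Lemma 4.2 and (5.2), $\|t(0)\|\to2d-1=2n-3$ as $\delta\to0$. Choose $b$ close to one, then $\delta$ small, then $\epsilon$ small. ∎

For $n=4$ and $\tau=1$, the best ratio within the range can therefore be almost $25$, or more. On the same model, Theorem 3.1 provides a steady state with ratio below $1.59$.

## 6. A lower bound for time-varying tolerances

Theorem 4.1 leaves open whether an oscillating filter, or a well-chosen schedule, could beat $\kappa_\tau$. To exclude this, we use many unstable blocks with different time scales. On at least one of these scales, any schedule behaves like a constant one.

Fix $\tau>0$ and $\eta>0$, write $\kappa=\kappa_\tau$, and fix $b$ with $1/\kappa\le b^2<1$. The subscript $s$ denotes restriction to the indices $2,\dots,d$. For $\rho\in(0,1)$, let

$$\mathcal D=\operatorname{diag}(\rho^2,\dots,\rho^d),\qquad \Gamma(\varphi)=\left[\frac{1-\varphi\ell_i\ell_j}{\rho^i+\rho^j}\right]_{i,j=2}^d .$$

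Consider (4.3) with

$$g_{ij}=\varphi\ell_i\ell_j,\qquad w_{1j}=1\ \ (j\ge1),\qquad w_{i1}=0,\quad w_{ij}=\frac{\rho^i}{\rho^i+\rho^j}\ \ (i,j\ge2).\tag{6.1}$$

As $\rho\to0$, these weights tend to $w^\circ$, and $2\mathcal D^{1/2}\Gamma(\varphi)\mathcal D^{1/2}\to(1-\varphi)I$. For $\varphi\le1/\kappa$, the concavity of $\tanh$ shows that (5.2) is at least $\sqrt\kappa\tanh((2d-1)/\sqrt\kappa)$.

We can therefore fix $d$ large and then $\rho$ small so that two properties hold. First, $\Gamma(\varphi)>0$ for $0\le\varphi\le b^2$. Second, the solution $h$ of (4.3) with the data (6.1) is unique and satisfies

$$(\ell^Th)^2\ge\kappa-\eta\qquad\text{for }0\le\varphi\le1/\kappa.\tag{6.2}$$

Let $\Sigma(\delta)$ be the model with the matrices $A_0,C_0$ of (4.1), where

$$\Lambda=\operatorname{blkdiag}(\delta^2,\ I-\delta\mathcal D),\qquad M=e_1\ell^T+\delta^2I,\qquad B=[\,\delta^2M\ \ 0\,],\qquad D=[\,0\ \ 1\,].$$

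For this model, $V^{-1}=M^{-T}\hat YM^{-1}$ gives

$$r(V)=M\big[(\Lambda\hat Y\Lambda+\mathbf{11}^T)^{-1}+\delta^4I\big]M^T.\tag{6.3}$$

**Lemma 6.1.** *For small $\delta$, the model $\Sigma(\delta)$ has $J_*\le b^{-2}$.*

*Proof.* Let $\hat Y$ solve $\hat Y-\Lambda\hat Y\Lambda=\mathbf{11}^T-b^2M^TM-\delta I$. As $\delta\to0$, its first row is bounded, $\hat Y_{11}\to1-b^2$, and $\delta\hat Y_{ss}\to\Gamma(b^2)$. So $\hat Y>0$.

Put $\hat X=\hat Y+b^2M^TM$. Then $\Lambda\hat Y\Lambda+\mathbf{11}^T=\hat X+\delta I$. Since $\|\hat X\|=O(1/\delta)$, the matrix $\hat X^{-1}-(\hat X+\delta I)^{-1}$ is at least a constant times $\delta^3I$, and hence at least $\delta^4I$. By (6.3), Lemma 2.1(a) applies with $Y=M^{-T}\hat YM^{-1}$ and $\beta=b^2$. ∎

Let $\Sigma_0$ be the scalar model with $A=a=1-b\epsilon$, $B=[\,\epsilon\ \ 0\,]$, $C=\epsilon^2$ and $D=[\,0\ \ 1\,]$. The zero gain shows that its $J_*$ is at most $b^{-2}$. A *window* is a set of consecutive times $k\ge1$.

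**Lemma 6.2.** *There are $\epsilon>0$, $\Theta>0$ and an integer $L_0$ with the following property. If a schedule gives $J\le2$ on $\Sigma_0$, then $\theta_k\le\Theta$ for all $k$, and the average of $\psi(\theta_k)$ over every window of length $L_0$ is at most $1/\kappa$.*

*Proof.* We have $G_k=a\epsilon^2V_k/(1+\epsilon^4V_k)\le\sqrt2$. For small $\epsilon$ this gives $\epsilon^2\le P_k\le V_k\le2\epsilon^{-2}$. By (2.3), $\theta_k\le\Theta:=\epsilon^{-2}\log(2\epsilon^{-4})$.

Moreover, $P_{k+1}\ge\tilde a^2V_k+\epsilon^2$, where $\tilde a=a(1+2\epsilon^2)^{-1/2}=1-b\epsilon+O(\epsilon^2)$. Using (2.3) for the first inequality below, and Cauchy–Schwarz for the second, we obtain

$$\log P_{k+1}\ge\log P_k+\theta_kP_k+2\log\tilde a,\qquad \frac1{P_{k+1}}\le\frac1{P_k}-\Phi_k+\frac{(1-\tilde a)^2}{\epsilon^2}.$$

Sum these over a window of length $L$. The average of $\theta_kP_k$ is at most $O(\epsilon)+K_\epsilon/L$, and the average of $\Phi_k$ is at most $b^2+O(\epsilon)+K_\epsilon/L$. The constant $K_\epsilon$ does not depend on the schedule.

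Since $s-s^2/2\le\psi(s)\le s$, we can write $\Phi_k=\lambda\theta_k$ with $0<\lambda\le1$ and $1-\lambda\le\theta_kP_k/2$. Concavity gives $\psi(\Phi_k)\ge\lambda\psi(\theta_k)$, so

$$\psi(\theta_k)\le\psi(\Phi_k)+\theta_kP_k/2 .$$

By Jensen's inequality, the average of $\psi(\theta_k)$ is at most $\psi(b^2)+O(\epsilon)+2K_\epsilon/L$. Since $\psi(b^2)<\psi(1)=1/\kappa$, it remains to choose $\epsilon$ small and then $L_0$ large. ∎

**Lemma 6.3.** *For each $\nu$ in a sequence tending to infinity, consider a model $\Sigma(\delta)$ with $\delta\le1/\nu$, an initial covariance, a schedule with $\theta_k\le\Theta$, and a number $\bar\varphi\in[0,1/\kappa]$. Suppose that there are arbitrarily late windows of length $\nu/\delta$ such that, for each of their subwindows $\mathcal I$,*

$$\Big|\,\delta\sum_{k\in\mathcal I}\big(\psi(\theta_k)-\bar\varphi\big)\Big|\le\frac8\nu .\tag{6.4}$$

*Then $\liminf_{\nu\to\infty}J\ge\kappa-\eta$.*

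*Proof.* Passing to a subsequence, we may assume that $J$ tends to its lower limit and that $\bar\varphi\to\varphi$. Write $\Gamma=\Gamma(\varphi)$. All estimates below are uniform in $k$, with constants independent of $\nu$.

*The covariances.* Put $\hat Y_k=M^TV_k^{-1}M$ and $Z_{k+1}=\Lambda\hat Y_k\Lambda+\mathbf{11}^T$. By (6.3),

$$P_k=M(Z_k^{-1}+\delta^4I)M^T.$$

Hence $\hat Y_k\le Z_k$ and $Z_{k+1}\le\Lambda Z_k\Lambda+\mathbf{11}^T$. Thus $\|Z_k\|=O(1/\delta)$ from some time on. We choose a window satisfying (6.4) after that time.

Let $\varphi_k=e_1^T\Phi_ke_1$. Since $\|\Phi_k\|\le\Theta$, on this window we have

$$Z_k-\hat Y_k=\varphi_k\ell\ell^T+O(\delta^2),\qquad e_1^TZ_k=\mathbf 1^T+O(\delta).\tag{6.5}$$

As $Me_1=(1+\delta^2)e_1$, it follows that $e_1^TP_k^{-1}e_1\le1+O(\delta)$. Jensen's inequality for the concave nondecreasing function $x\psi(\theta_k/x)$ then gives

$$\varphi_k\le\psi(\theta_k)+O(\delta).\tag{6.6}$$

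Let $S_k=\delta(Z_k)_{ss}$. For $k_0<k$ in the window, (6.5) gives

$$S_k=\Lambda_s^{k-k_0}S_{k_0}\Lambda_s^{k-k_0}+\delta\sum_{i=0}^{k-k_0-1}\Lambda_s^i\big(\mathbf{11}^T-\varphi_{k-1-i}\Lambda_s\ell_s\ell_s^T\Lambda_s\big)\Lambda_s^i+O(\delta^2).\tag{6.7}$$

Suppose that $k-k_0\ge\nu/(4\delta)$. Then the first term is $o(1)$. If each $\varphi_j$ is replaced by $\psi(\theta_j)$, summation by parts and (6.4) show that the second term is $\Gamma+o(1)$. The matrices multiplying the $\varphi_j$ are negative semidefinite. So (6.6) gives $S_k\ge\Gamma-o(1)I$ after the first quarter of the window.

Together with (6.5), this yields $Z_k^{-1}=e_1e_1^T+O(\delta)$, and hence $P_k=e_1e_1^T+O(\delta)$. By continuity, $\varphi_k=\psi(\theta_k)+o(1)$. Apply (6.7) again, now with $k_0$ at the end of the first quarter. On the second half of the window we get $S_k=\Gamma+o(1)$, and therefore

$$\begin{bmatrix}1&0\\0&\delta I\end{bmatrix}Z_k=\begin{bmatrix}1&\mathbf 1^T\\0&\Gamma\end{bmatrix}+o(1).\tag{6.8}$$

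*The error.* Fix $H>0$. Let the measurement noise equal $-1$ for $\lceil H/\delta\rceil$ steps, starting at the middle $k_1$ of the window. Set all other noise values to zero. During these steps, $\xi_k=M^{-1}\tilde x_k$ obeys

$$Z_{k+1}\xi_{k+1}=\Lambda\hat Y_k\xi_k+\mathbf 1,\qquad \xi_{k_1}=0.$$

Let $\chi_k=\operatorname{blkdiag}(1,\delta I)Z_k\xi_k$. By (6.8), $\|\xi_k\|=O(\|\chi_k\|)$. By (6.5),

$$
\begin{aligned}
\chi_{1,k+1}&=1+O(\delta^2\|\chi_k\|),\\
\chi_{s,k+1}&=\chi_{s,k}+\delta\big[-\mathcal D\chi_{s,k}-\varphi_k\ell_s\ell^T\xi_k+\mathbf 1+O(\delta\|\chi_k\|)\big].
\end{aligned}
$$

Gronwall's inequality shows that $\chi_k$ is bounded. In the rescaled time $\delta(k-k_1)\in[0,H]$, the interpolated functions $\chi_s$ are uniformly Lipschitz, so a subsequence converges uniformly. In the same time scale, the bounded functions $\varphi_k$ converge weakly to $\varphi$, by (6.4).

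Using (6.8), we conclude that for $k>k_1$ the vector $\xi_k$ tends uniformly to $(1-\mathbf 1^Tp,\ p)$, where

$$\Gamma\dot p=-\mathcal D\Gamma p-\varphi\,\omega\,\ell_s+\mathbf 1,\qquad \omega=1+(\ell_s-\mathbf 1)^Tp,\qquad p(0)=0.\tag{6.9}$$

Since $e_1^T\tilde x_k=\ell^T\xi_k+O(\delta^2)$, we obtain $\liminf J\ge H^{-1}\int_0^H\omega^2$.

We have $\mathcal D\Gamma+\Gamma\mathcal D=\mathbf{11}^T-\varphi\ell_s\ell_s^T$. Along the homogeneous part of (6.9), the derivative of $p^T\Gamma p$ is therefore

$$-(1-\varphi)(\mathbf 1^Tp)^2-\varphi\big((\ell_s-\mathbf 1)^Tp\big)^2\le0 .$$

If this vanishes identically, then $\Gamma\dot p=-\mathcal D\Gamma p$, so $p$ decays and must be zero. By LaSalle's principle, (6.9) converges to its equilibrium. There, $h=(1-\mathbf 1^Tp,\ p)$ solves (4.3) with the data (6.1), and $\omega=\ell^Th$. Letting $H\to\infty$ and using (6.2) completes the proof. ∎

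**Theorem 6.1.** *Let $0<\tau\le1$ and $\eta>0$. There is a model such that, for every diagonal $V_0>0$ and every schedule, the filter (2.2) satisfies $J\ge(\kappa_\tau-\eta)J_*$.*

*Proof.* For a large integer $\nu$, put $L_j=\nu^{2j}L_0$ and $\delta_j=1/(\nu L_j)$. Take the direct sum of $\Sigma_0$ and the models $\Sigma(\delta_j)$, $0\le j<\nu^4$, with separate noises and outputs. By Lemma 6.1, $J_*\le b^{-2}$. For diagonal $V_0$, all matrices in (2.2) stay block diagonal. So the blocks share only the schedule, and $J$ is the largest of their gains.

Suppose that, for infinitely many $\nu$, some diagonal $V_0$ and some schedule give $J<\kappa-2\eta$. Since $\kappa<2$, Lemma 6.2 applies. Let $\lambda_j$ be the upper limit, as $k\to\infty$, of the average of $\psi(\theta_i)$ over $k\le i<k+L_j$. Then

$$1/\kappa\ge\lambda_0\ge\lambda_1\ge\dots\ge\lambda_{\nu^4}\ge0 .$$

Hence $\lambda_j-\lambda_{j+1}\le\nu^{-4}$ for some $j<\nu^4$. Put $\bar\varphi=\lambda_j$.

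There are arbitrarily late windows of length $L_{j+1}=\nu/\delta_j$ with average at least $\bar\varphi-2\nu^{-4}$. Split such a window into $\nu^2$ pieces of length $L_j$. If the window is late enough, each piece has average at most $\bar\varphi+\nu^{-4}$.

The sum of $\psi(\theta_k)-\bar\varphi$ over any initial run of pieces then lies between $-3L_j\nu^{-2}$ and $L_j\nu^{-2}$. An incomplete piece changes this sum by at most $L_j$. So all initial partial sums are at most $4L_j$ in absolute value, and (6.4) holds with $\delta=\delta_j$.

Lemma 6.3 now gives $\liminf J\ge\kappa-\eta$, a contradiction. For large $\nu$ we thus have $J\ge b^2(\kappa-2\eta)J_*$ for all diagonal $V_0$ and all schedules. Since $b$ can be arbitrarily close to one and $\eta$ is arbitrary, the theorem follows. ∎

## 7. Conclusions

The best steady state of the τ-divergence family is within the factor $\kappa_\tau$ of the optimal energy gain, and this factor is sharp in every dimension $n\ge4$. With a diagonal initial covariance and unrestricted dimension, deterministic time-varying tolerances do not improve it. The range $c\le c_{MAX}$, by contrast, can miss the optimum by a factor that grows quadratically with $n$. The Kullback–Leibler case $\tau=0$ is the only member of the family that can approach the optimal $H_\infty$ level on every model.

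These results concern the energy gain, and they do not affect the optimality of each filter for its own one-step minimax problem. Our examples rely on widely separated time scales, so the loss may be smaller on well-conditioned models. The exact constants for $n=2,3$, and the case of tolerances that depend on the observations, remain open.
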